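# Hardest-to-Round Intersections on a Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the intersection of a great circle arc with a line of constant latitude must be approximated before it can be rounded correctly. The endpoints and the height of the latitude circle are binary floating-point numbers with $p$ bits, and $u=2^{-p}$. We first observe that, apart from the equator and the poles, such circles are never exactly tangent. We then prove that in every sufficiently small neighborhood of a generic crossing, with all seven inputs allowed to vary, the least distance from an intersection coordinate to a rounding boundary has order exactly $u^6$ as $p\to\infty$. This holds for rounding to nearest and for directed rounding, and it is attained by endpoints of length $1+O(u)$. The constants depend on the neighborhood. We give a double-precision input whose exact intersection is misrounded if it is first rounded to nearest in any precision from 54 to 321 bits. Finally, we show that on a fixed latitude circle, near any tangent arc whose endpoints have nonzero coordinates, the closest approach to tangency has order exactly $u^4$ when the endpoints need not be normalized.

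## 1 Introduction

Regridding and zonal averaging on the globe require the points where great circle arcs cross lines of constant latitude, or *parallels*. Chen, Ullrich and Panetta [4] showed that these points can be computed quickly and accurately with error-free transformations. Their algorithm `AccuX` carries intermediate results as pairs of floating-point words. Under a nondegeneracy hypothesis, its error is at most $3u$ to first order, which is comparable to the error made by rounding the exact point.

We ask how many words it takes to obtain the rounded exact point itself. A correctly rounded intersection does not depend on the formula, the library or the hardware. Correct rounding is also monotone, so it never reverses the order of the coordinates of two crossings. To guarantee it, one must know whether an exact coordinate can fall on a rounding boundary and, if it cannot, how close it can come.

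We show that the answer is six words. A short argument proves that accuracy of order $u^6$ is enough near a generic crossing. Our main contribution is that no lower accuracy is enough, in any neighborhood of any such crossing. The difficult inputs are thus not confined to the poles, the equator or grazing intersections. They also occur where the problem is well conditioned, with endpoints that have unit length up to $O(u)$.

We also examine the nearly tangent inputs that the hypothesis of [4] excludes. Exact tangency is impossible in binary arithmetic. The irrationality responsible for this leads to a Pell equation, whose solutions give the closest possible approach to tangency on each fixed parallel.

### 1.1 Previous Work

The formulas and error analysis for this intersection are in [4], and the review [5] places them among the other geometric kernels of regridding. Our concern is the arithmetic of the exact result, which does not depend on an algorithm.

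Finding the accuracy needed for correct rounding is known as the Table Maker's Dilemma. For algebraic functions, Liouville's argument of clearing denominators gives a sufficient accuracy. This was developed by Iordache and Matula [9], Lang and Muller [10], and Brisebarre and Muller [3]. The same idea underlies the zero bounds of exact geometric computation [11], and our Proposition 3 is an instance of it.

Such bounds are essentially attained for division and square root, where hard cases can be generated by solving congruences (see Parks [12], following Kahan). They can be far from the truth for slightly more complicated functions. For $1/\sqrt x$ the argument asks for about $3p$ bits, whereas Croot, Li and Zhu [6] showed that the abc conjecture reduces this to roughly $2p$. For transcendental functions, hard cases are found by searches in a fixed format; see Brisebarre and Hanrot [2]. We know of no earlier determination of the required accuracy for the intersection studied here.

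Hénon and Petit [8] noted that the unit circle has only trivial binary points, and Bahrdt and Seybold [1] proved the same for the sphere. Our Proposition 2 uses the same classical congruence modulo 4. Our constructions also borrow two classical tools: the cubing of a solution of Pell's equation, which is Halley's iteration for a square root, and the units of real quadratic fields.

### 1.2 Problem Definition

An *input* is a triple $(\mathbf x_1,\mathbf x_2,z_0)\in\mathbb R^7$ with $\mathbf n=\mathbf x_1\times\mathbf x_2\ne0$. As in [4], it represents the shorter arc between $\mathbf x_1/\|\mathbf x_1\|$ and $\mathbf x_2/\|\mathbf x_2\|$, together with the parallel $z=z_0$ of the unit sphere.

Let $\mathbb F$ be the set of $p$-bit binary floating-point numbers, and let $\mathbb M$ be the set of midpoints of consecutive elements of $\mathbb F$. Directed rounding changes value at the points of $\mathbb F$, and rounding to nearest changes value at the points of $\mathbb M$. We call all these points *rounding boundaries*.

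A real input together with an intersection point $\mathbf P^*$ is a *generic crossing* if the following conditions hold.

- Both endpoints are unit vectors.
- The arc crosses the parallel transversally at $\mathbf P^*$, an interior point of the arc.
- None of the seven input numbers is zero, and neither $P_x^*$ nor $n_y$ is zero.

For nearby inputs, $\mathbf P$ denotes the intersection point that continues $\mathbf P^*$.

**Theorem 1.** *Let $U\subset\mathbb R^7$ be any sufficiently small open neighborhood of a generic crossing. There are constants $C_1,C_2>0$ and $p_0$, depending on $U$, such that the following hold for every $p\ge p_0$.*

*(a) Every input in $U\cap\mathbb F^7$ satisfies $\operatorname{dist}(P_x,\mathbb F\cup\mathbb M)\ge C_1u^6$.*

*(b) For each $\mathbb B\in\{\mathbb F,\mathbb M\}$, some input in $U\cap\mathbb F^7$ satisfies*
$$\operatorname{dist}(P_x,\mathbb B)\le C_2u^6\qquad\text{and}\qquad \bigl|\,\|\mathbf x_i\|-1\,\bigr|\le C_2u\quad(i=1,2).$$

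Exchanging the $x$ and $y$ axes gives the corresponding statement for $P_y$. By (a), an approximation with error below $C_1u^6$ always rounds correctly. By (b), an error above $C_2u^6$ can carry it across a boundary. In this sense $6p+O(1)$ bits are necessary and sufficient.

### 1.3 Outline of the Paper

Section 2 recalls the intersection formula and Section 3 fixes notation. Section 4 rules out exact degeneracies and proves Theorem 1(a). Section 5 constructs the inputs of Theorem 1(b). Section 6 treats near tangency, and Section 7 gives explicit double-precision cases. Sections 8 and 9 summarize the results and list open questions.

## 2 Intersection Point Formulas

Write $\mathbf n_{xy}=(n_x,n_y)$ and
$$s^2=\|\mathbf n_{xy}\|^2-z_0^2\|\mathbf n\|^2 .$$
We use the symbol $s^2$ for this quantity even when it is negative. Suppose that $z_0\neq0$. The great circle meets the parallel exactly when $s^2\ge0$, and tangency corresponds to $s^2=0$. When $s^2\ge0$ we have $\mathbf n_{xy}\ne0$, and the intersection points are [4, Eq. (2.2)]
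$$\mathbf P^{\pm}=\left(-\frac{z_0n_xn_z\pm sn_y}{\|\mathbf n_{xy}\|^2},\;-\frac{z_0n_yn_z\mp sn_x}{\|\mathbf n_{xy}\|^2},\;z_0\right).\tag{2.1}$$

To compare $P_x^\pm$ with a number $\mu$, we use the quadratic
$$Q(\mu)=(n_x\mu+n_zz_0)^2-n_y^2\,(1-z_0^2-\mu^2).\tag{2.2}$$
Its leading coefficient is $\|\mathbf n_{xy}\|^2$, its linear coefficient is $2z_0n_xn_z$, and its discriminant is $4n_y^2s^2$. Hence
$$Q(\mu)=\|\mathbf n_{xy}\|^2\,(\mu-P_x^+)(\mu-P_x^-).\tag{2.3}$$

## 3 Notation and Assumptions

We take $\mathbb F=\{m2^j: m,j\in\mathbb Z,\ |m|<2^p\}$, so that, as in [4], there is no underflow or overflow. A number is *dyadic* if it lies in $\mathbb Z[1/2]$. We use two elementary facts.

- Every multiple of $2^{-p}$ of magnitude less than 1 lies in $\mathbb F$.
- Among numbers of magnitude between $2^{-t}$ and $2^{-t+1}$, the elements of $\mathbb F$ are the multiples of $2^{-t-p+1}$, and the elements of $\mathbb M$ are the odd multiples of $2^{-t-p}$.

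For a prime $r$, $\operatorname{ord}_r$ denotes the exponent of $r$ in a rational number. For a vector, it denotes the minimum over the coordinates. The coordinate unit vectors are $\mathbf e_x,\mathbf e_y,\mathbf e_z$.

In Theorem 1, "sufficiently small" means that the following hold throughout $U$, for some integer $E\ge1$:

- $s^2>0$, $n_y\neq0$ and $\|\mathbf n_{xy}\|\le2$;
- the point $\mathbf P$ lies on the arc;
- the seven inputs and $P_x$ have magnitudes in $(2^{-E},1)$.

All of these are open conditions, and they hold at a generic crossing for large $E$.

## 4 Exact Degeneracies and Separation Bounds

### 4.1 Exact Degeneracies

**Proposition 2.** *Let $z_0$ be dyadic with $0<|z_0|<1$. Then no nonzero rational vector points at the parallel $z=z_0$. For linearly independent rational endpoints, it follows that:*

1. *neither endpoint points at the parallel;*
2. *$s^2\neq0$;*
3. *two distinct great circles with such endpoints never meet on the parallel;*
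4. *if $s^2>0$ and $n_y\ne0$, then $P_x^+$ and $P_x^-$ are irrational.*

*Proof.* Suppose that $\mathbf v$ is rational and $\mathbf v/\|\mathbf v\|$ has height $z_0$. Then $\|\mathbf v\|=v_z/z_0$ is rational, so $\mathbf v/\|\mathbf v\|=(a,b,c)/d$ for integers with no common factor and $a^2+b^2+c^2=d^2$. If $d$ were even, reduction modulo 4 would make $a,b,c$ even. So $d$ is odd, and the dyadic number $z_0=c/d$ is an integer, a contradiction.

Statement 1 is immediate. If $s=0$, then (2.1) is a rational point of the parallel, which proves statement 2. Great circles with normals $\mathbf n,\mathbf n'$ meet in the rational directions $\pm\mathbf n\times\mathbf n'$, which proves statement 3. If $P_x$ is rational and $n_y\neq0$, then $\mathbf n\cdot\mathbf P=0$ makes $P_y$ rational, which proves statement 4. ∎

Tie-breaking schemes such as [7] are therefore unnecessary for these events, provided that the predicates are evaluated exactly on the stored numbers. The radix matters here. In decimal arithmetic, the great circle through $(0.8,0,0.6)$ and $(0,1,0)$ is tangent to the parallel $z=0.6$.

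### 4.2 Separation Bounds

**Proposition 3.** *Let $k,l\ge0$ be integers. Let $\mathbf x_1,\mathbf x_2\in2^{-k}\mathbb Z^3$ be linearly independent, and let $z_0\in2^{-l}\mathbb Z$ with $0<|z_0|<1$. Then*
$$|s^2|\ge2^{-4k-2l}.\tag{4.1}$$
*If also $s^2>0$ and $n_y\ne0$, then every $\mu\in2^{-l}\mathbb Z$ with $|\mu|\le1$ satisfies*
$$|P_x^\pm-\mu|\ge\frac{2^{-4k-2l-1}}{\|\mathbf n_{xy}\|^2}.\tag{4.2}$$

*Proof.* Both $s^2$ and $Q(\mu)$ are integer multiples of $2^{-4k-2l}$. They are nonzero by Proposition 2 and (2.3). Inequality (4.2) follows from (2.3), because $|\mu-P_x^\mp|\le2$. ∎

*Proof of Theorem 1(a).* The inputs in $U\cap\mathbb F^7$ are multiples of $2^{-E-p+1}$. A rounding boundary nearest to $P_x$ has magnitude in $[2^{-E},1]$, so it is a multiple of $2^{-E-p}$. Applying (4.2) with $k=E+p-1$ and $l=E+p$ gives
$$\operatorname{dist}(P_x,\mathbb F\cup\mathbb M)\ge\frac{8\cdot2^{-6E}}{\|\mathbf n_{xy}\|^2}\,u^6\ge 2^{1-6E}u^6 .\qquad∎$$

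## 5 Hard-to-Round Intersections

We construct inputs that depend linearly on a parameter $\tau$, and for which $P_x$ agrees with a linear function $\mu(\tau)$ up to $O(\tau^6)$. We then find a value $\tau=O(u)$ at which all seven inputs are floating-point numbers and $\mu(\tau)$ is a rounding boundary.

### 5.1 A Family with Sixth-Order Contact

Let $\mathbf q,\mathbf w$ be orthonormal vectors with $q_y\neq0$. They will be the limiting intersection point and the limiting direction of the arc. Fix angles $\theta_1,\theta_2$ and a number $\lambda\ne0,1$. Put
$$\mathbf f=\frac{\mathbf q}{q_y},\qquad \mathbf g=\mathbf w-w_y\mathbf f,\qquad h=q_y+\tau w_y,$$
so that $\mathbf q+\tau\mathbf w=h\mathbf f+\tau\mathbf g$. Define
$$\mathbf a=h\mathbf f+\lambda\tau\,\mathbf g,\qquad \mathbf b=\frac{\tau}{4\lambda}\,\mathbf f+h\,\mathbf g+\frac{\tau}{2(\lambda-1)}\,\mathbf e_y,\qquad \mathbf c=\frac{\mathbf b+w_y\mathbf a}{q_y}.\tag{5.1}$$
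These vectors are affine in $\tau$, with $\mathbf a(0)=\mathbf q$ and $\mathbf c(0)=\mathbf w$. Our family is
$$\mathbf x_i=\cos\theta_i\,\mathbf a+\sin\theta_i\,\mathbf c,\qquad z_0=q_z+\tau w_z,\qquad \mu=q_x+\tau w_x.\tag{5.2}$$
At $\tau=0$ both endpoints are unit vectors, and $\mathbf q$ lies on both circles.

**Lemma 4.** *For the family (5.2), with $\mathbf n(\tau)=\mathbf x_1\times\mathbf x_2$,*
$$Q(\mu)=\frac{n_y(0)^2}{16\,q_y^4}\,\tau^6 .$$

*Proof.* Let $\varepsilon_+,\varepsilon_-$ be the roots, possibly complex, of
$$\varepsilon^2+2h\varepsilon+\tau^2=0,$$
and put $\mathbf r_\pm=\mathbf q+\tau\mathbf w+\varepsilon_\pm\mathbf e_y$. Since $\mu^2+h^2+z_0^2=1+\tau^2$, these are the two points $\bigl(\mu,\pm\sqrt{1-z_0^2-\mu^2},z_0\bigr)$. Thus (2.2) reads
$$Q(\mu)=(\mathbf n\cdot\mathbf r_+)(\mathbf n\cdot\mathbf r_-).$$

For either root $\varepsilon$, the coefficients of $\mathbf a,\mathbf b,\mathbf r$ with respect to $\mathbf f,\mathbf g,\mathbf e_y$ have determinant
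$$\begin{vmatrix}h&\lambda\tau&0\\ \dfrac{\tau}{4\lambda}&h&\dfrac{\tau}{2(\lambda-1)}\\ h&\tau&\varepsilon\end{vmatrix}=\varepsilon\Bigl(h^2-\frac{\tau^2}4\Bigr)+\frac{h\tau^2}2=\frac{\varepsilon^3}4 .$$
The last step substitutes $\tau^2=-\varepsilon^2-2h\varepsilon$. We also have
$$\det(\mathbf f,\mathbf g,\mathbf e_y)=\frac{(\mathbf q\times\mathbf w)_y}{q_y},\qquad \mathbf n(\tau)=\frac{\sin(\theta_2-\theta_1)}{q_y}\,\mathbf a\times\mathbf b,\qquad \mathbf n(0)=\sin(\theta_2-\theta_1)\,\mathbf q\times\mathbf w .$$
It follows that $\mathbf n\cdot\mathbf r_\pm=n_y(0)\,\varepsilon_\pm^3/(4q_y^2)$. Multiplying these two values and using $\varepsilon_+\varepsilon_-=\tau^2$ proves the lemma. ∎

### 5.2 Controlling the Denominators

By Proposition 2, the coefficients of (5.2) cannot all be dyadic near a generic crossing. Their odd denominators must therefore cancel at the chosen value of $\tau$. To obtain a midpoint, $\mu$ must also need more bits than the inputs do. The next lemma arranges both.

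Call the six endpoint coordinates, $z_0$ and $\mu$ the *eight coordinates* of the family. Each has the form $\ell(\tau)=\ell(0)+\tau\ell'$.

**Lemma 5.** *Let $U$ and $E$ be as in Section 3, and let $\lambda=2^E$. One can choose $\mathbf q,\mathbf w,\theta_1,\theta_2$ so that the eight coordinates have rational coefficients and the following hold.*

1. *The input at $\tau=0$ lies in $U$, and its intersection point $\mathbf P$ is $\mathbf q$.*
2. *Every $\ell(0)$ lies in $\mathbb Z[1/5]$.*
3. *$\operatorname{ord}_2\mu'=0$, and $\operatorname{ord}_2\ell'\ge E$ for the other seven coordinates.*
4. *There is a rational $\tau_*$ with $\operatorname{ord}_5\tau_*=0$ such that $\operatorname{ord}_5\ell(\tau_*)\ge0$ for all eight coordinates.*

*Proof.* **Admissible angles.** Put $R=\mathbb Z[1/5]$ and $K=2E+2$, and let
$$\rho=\frac{3+4i}5=\frac{2+i}{2-i},\qquad \chi=\rho^{2^K}.$$
Since $\rho-1\in2R[i]$, repeated squaring gives $\chi-1\in2^KR[i]$.

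Extend $\operatorname{ord}_5$ to $\mathbb Q(i)$ as the valuation at the Gaussian prime $2-i$. Then $\operatorname{ord}_5\chi=-2^K$, so $\chi$ is not a root of unity. As $|\chi|=1$, the powers $\chi^j$ with $j\ge j_0$ are dense in the unit circle for every $j_0$.

Call $\theta$ *admissible* if $e^{i\theta}=\chi^j$ for some $j\ge0$. Admissible angles are dense, and they satisfy $\cos\theta\in1+2^KR$ and $\sin\theta\in2^KR$.

**Approximating the crossing.** The given crossing is the $\tau=0$ member of (5.2) in the following sense: its endpoints are $\cos\theta_i\,\mathbf q+\sin\theta_i\,\mathbf w$ and its height is $q_z$, where $\mathbf q=\mathbf P^*$ and $\mathbf w$ is a unit tangent to the arc. Property 1 persists under small changes of the orthonormal pair $(\mathbf q,\mathbf w)$ and of the angles, because $U$ is open and the two intersection points are distinct.

Every rotation is a product of three rotations about coordinate axes. Approximate the three angles for the rotation with columns $\mathbf w,\mathbf q,\mathbf w\times\mathbf q$ by admissible angles, and do the same for $\theta_1,\theta_2$. We obtain admissible $\theta_1,\theta_2$ and an orthonormal pair $\mathbf q_0,\mathbf w_0\in R^3$ that satisfy property 1, with
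$$\mathbf q_0\equiv\mathbf e_y,\qquad\mathbf w_0\equiv\mathbf e_x\pmod{2^KR^3}.\tag{5.3}$$

Now turn this pair within its own plane by setting
$$\mathbf q+i\mathbf w=\chi^j(\mathbf q_0+i\mathbf w_0).$$
There are arbitrarily large $j$ for which $\chi^j$ is close enough to 1 that property 1 still holds. For every $j$, the new pair lies in $R^3$ and satisfies (5.3). In particular $q_y\ne0$, and property 2 holds.

**The prime 2.** By (5.3), $\operatorname{ord}_2q_y=\operatorname{ord}_2w_x=0$, while $\operatorname{ord}_2w_y$ and $\operatorname{ord}_2w_z$ are at least $K$. This proves property 3 for $\mu$ and $z_0$, and shows that $\mathbf f$ and $\mathbf g$ have nonnegative order. From (5.1),
$$\mathbf a'=w_y\mathbf f+\lambda\mathbf g,\qquad \mathbf b'=\frac{\mathbf f}{4\lambda}+w_y\mathbf g+\frac{\mathbf e_y}{2(\lambda-1)} .$$
Therefore $\operatorname{ord}_2\mathbf a'\ge E$, and both $\mathbf b'$ and $\mathbf c'$ have order at least $-E-2$. Since $\operatorname{ord}_2\sin\theta_i\ge 2E+2$, we obtain $\operatorname{ord}_2\mathbf x_i'\ge E$.

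**The prime 5.** Put $J=2^Kj$, and let $O(1)$ denote quantities bounded independently of $j$. With $\zeta=q_{0,y}+iw_{0,y}\neq0$, we have
$$2q_y=\chi^j\zeta+\chi^{-j}\bar\zeta,\qquad 2iw_y=\chi^j\zeta-\chi^{-j}\bar\zeta .$$
For large $j$, the first term has strictly smaller order than the second, so
$$\operatorname{ord}_5q_y=\operatorname{ord}_5w_y=-J+\operatorname{ord}_5\zeta .$$
As $\operatorname{ord}_5\mathbf q\ge-J-O(1)$, it follows that $\operatorname{ord}_5\mathbf f\ge-O(1)$. The vector
$$q_y\mathbf g=q_y\mathbf w-w_y\mathbf q=\operatorname{Im}\bigl[(q_y-iw_y)(\mathbf q+i\mathbf w)\bigr]$$
does not depend on $j$, so $\operatorname{ord}_5\mathbf g\ge J-O(1)$.

Take $\tau_*=-q_y/w_y$. This number has order 0 and makes $h$ vanish. At $\tau=\tau_*$,
$$\mathbf q+\tau_*\mathbf w=\tau_*\mathbf g,\qquad \mathbf a=\lambda\tau_*\mathbf g,\qquad \mathbf c=\frac{\tau_*}{q_y}\Bigl(\frac{\mathbf f}{4\lambda}+\frac{\mathbf e_y}{2(\lambda-1)}\Bigr)+\frac{w_y}{q_y}\,\mathbf a .$$
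Each of these vectors has order at least $J-O(1)$. The numbers $\cos\theta_i$ and $\sin\theta_i$ do not depend on $j$, so property 4 holds once $j$ is large. ∎

### 5.3 Choosing the Parameter

*Proof of Theorem 1(b).* Fix the family of Lemma 5. It does not depend on $p$. Choose a positive integer $D$ coprime to 10 and an integer $r\ge1$ such that $5^rD\ell'$ is dyadic for all eight coordinates.

Given an integer $M\ge1$, the Chinese remainder theorem provides an integer $m$ with
$$0<m<2\cdot5^rD,\qquad m\text{ odd},\qquad D\mid m,\qquad \operatorname{ord}_5(m-2^M\tau_*)\ge r .$$
Put $\tau=m/2^M$. We examine the eight values $\ell(\tau)$ one prime at a time.

- At primes other than 2 and 5, both $\ell(0)$ and $\tau\ell'$ have nonnegative order.
- At 5, both terms of $\ell(\tau)=\ell(\tau_*)+(\tau-\tau_*)\ell'$ have nonnegative order.
- At 2, we have $\operatorname{ord}_2\mu(\tau)=-M$, and the other seven values have order at least $\min(0,E-M)$.

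Hence $\mu(\tau)$ is an odd multiple of $2^{-M}$. If $M\le p+E$, the seven inputs are multiples of $2^{-p}$.

For $\mathbb B=\mathbb F$, take $M=p$. For $\mathbb B=\mathbb M$, note that $|q_x|$ lies in $(2^{-E},1)$ and in $\mathbb Z[1/5]$, so it is not a power of two. Thus $2^{-t}<|q_x|<2^{-t+1}$ for some integer $t$ with $1\le t\le E$. Take $M=p+t$.

In both cases $0<\tau<2\cdot5^rD\,u$. For large $p$, the input therefore lies in $U$, and $2^{-t}<|\mu(\tau)|<2^{-t+1}$. By the two facts in Section 3, the input lies in $\mathbb F^7$ and $\mu(\tau)\in\mathbb B$. Since the endpoints have unit length at $\tau=0$, their lengths are $1+O(u)$.

At $\tau=0$ we have $\mu=P_x$, and the other root of $Q$ is at distance $2s|n_y|/\|\mathbf n_{xy}\|^2>0$ from it. Equation (2.3) and Lemma 4 now give
$$|P_x-\mu(\tau)|=\frac{|n_y(0)|}{32\,s(0)\,q_y^4}\,\tau^6\,\bigl(1+O(\tau)\bigr)=O(u^6).\qquad∎$$

On these inputs $s$ stays bounded away from zero, so they satisfy the nondegeneracy hypothesis of [4]. The theorem does not conflict with any error bound of order $u$. It shows that an approximation with error bound $u^k$, for a fixed $k<6$, cannot always certify its own rounding. It does not bound the running time of methods that evaluate the sign of (2.2) exactly.

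## 6 Closest Approach to Tangency

The sign of $s^2$ decides whether the two circles meet. When all seven inputs are multiples of $u$, inequality (4.1) gives $|s^2|\ge u^6$. Equality can occur: for
$$\mathbf x_1=(1,0,-u),\qquad \mathbf x_2=(-u,1,0),\qquad z_0=u,$$
we have $\mathbf n=(u,u^2,1)$ and $s^2=-u^6$. In this example the parallel moves toward the equator as $p$ grows. On a fixed parallel the exponent is 4.

**Theorem 6.** *Fix a dyadic $z_0$ with $0<|z_0|<1$. Let $\mathbf x_1^*,\mathbf x_2^*$ be linearly independent unit vectors with no zero coordinate, whose great circle is tangent to this parallel. Let $V\subset\mathbb R^6$ be any sufficiently small open neighborhood of $(\mathbf x_1^*,\mathbf x_2^*)$. There are $C_1,C_2>0$, depending on $z_0$ and $V$, such that the following hold for all large $p$.*

*(a) Every pair in $V\cap\mathbb F^6$ satisfies $|s^2|\ge C_1u^4$.*

*(b) Some pair in $V\cap\mathbb F^6$ has $0<s^2\le C_2u^4$, and another has $-C_2u^4\le s^2<0$.*

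*Proof.* Take $V$ so small that its pairs are linearly independent and all their coordinates have magnitudes in some interval $(2^{-E},1)$. Part (a) is then (4.1) with $k=E+p-1$ and $l$ fixed.

For part (b), introduce the nondegenerate symmetric bilinear form
$$\langle\mathbf x,\mathbf y\rangle=\mathbf x\cdot\mathbf y-x_zy_z/z_0^2 .$$
Expanding a Gram determinant gives
$$s^2=z_0^2\bigl(\langle\mathbf x_1,\mathbf x_2\rangle^2-\langle\mathbf x_1,\mathbf x_1\rangle\langle\mathbf x_2,\mathbf x_2\rangle\bigr).\tag{6.1}$$
The great circle tangent at a point $\mathbf q$ of the parallel is spanned by $\mathbf q$ and $\mathbf e_z\times\mathbf q$. Its plane is the orthogonal complement of $\mathbf q$ for this form.

After a small rotation about the $z$ axis, which keeps the pair in $V$, we may assume that the point of tangency is $\mathbf q=(\xi,\eta,z_0)$ with $\xi$ rational and nonzero. By Proposition 2, $\eta$ is irrational. Hence $L=\mathbb Q(\eta)$ is a real quadratic field, and we denote its conjugation by a bar. The rational vector
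$$\mathbf v=\bigl((1-z_0^2)/\xi,\;0,\;z_0\bigr)$$
satisfies
$$\langle\mathbf q,\mathbf q\rangle=\langle\bar{\mathbf q},\bar{\mathbf q}\rangle=\langle\mathbf v,\mathbf q\rangle=\langle\mathbf v,\bar{\mathbf q}\rangle=0,\qquad \langle\mathbf q,\bar{\mathbf q}\rangle=-2\eta^2,\qquad \langle\mathbf v,\mathbf v\rangle=\nu:=\frac{(1-z_0^2)\eta^2}{\xi^2}.$$
In particular, $\mathbf q$ and $\mathbf v$ span the plane of the tangent great circle.

Fix a nonzero rational $\gamma$. The pairs $(\alpha,\bar\alpha)$ with $\alpha\in L$ are dense in $\mathbb R^2$. We can therefore choose $\alpha_1,\alpha_2\in L$ so that the vectors
$$\mathbf y_i=\alpha_i\mathbf q+\gamma\bar\alpha_i\mathbf v$$
form a pair in $V$. They are independent, so $\Delta=\alpha_1\bar\alpha_2-\alpha_2\bar\alpha_1\neq0$.

For $\omega\in L$, consider the rational endpoints
$$\mathbf x_i=\omega\mathbf y_i+\bar\omega\bar{\mathbf y}_i=A_i\mathbf q+\bar A_i\bar{\mathbf q}+B_i\mathbf v,\qquad A_i=\omega\alpha_i,\quad B_i=\gamma(\omega\bar\alpha_i+\bar\omega\alpha_i).$$
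By (6.1),
$$\frac{s^2}{z_0^2}=4\eta^4(A_1\bar A_2-A_2\bar A_1)^2+4\eta^2\nu\,(A_1B_2-A_2B_1)(\bar A_1B_2-\bar A_2B_1).$$
The three expressions in parentheses equal $\omega\bar\omega\Delta$, $\gamma\omega^2\Delta$ and $-\gamma\bar\omega^2\Delta$, respectively. Thus
$$s^2=4z_0^2\eta^4\Delta^2\Bigl(1-\frac{(1-z_0^2)\gamma^2}{\xi^2}\Bigr)(\omega\bar\omega)^2 .\tag{6.2}$$
The factor in large parentheses is positive for $\gamma=\xi$ and negative for $\gamma=2\xi/(1-z_0^2)$.

It remains to choose $\omega$. Let $\vartheta>1$ be a unit of the ring of integers of $L$. Let $D$ be a positive integer that makes all coordinates of $D\mathbf y_1$ and $D\mathbf y_2$ algebraic integers. Fix $H\ge1$ so large that $(t\mathbf y_1,t\mathbf y_2)\in V$ for $1\le t\le1+1/H$. For large $p$, choose $j\geq0$ with
$$H\le\frac{2^p}{D\vartheta^j}<\vartheta H,$$
and put
$$m=\Bigl\lceil\frac{2^p}{D\vartheta^j}\Bigr\rceil,\qquad\omega=2^{-p}Dm\,\vartheta^j .$$
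Then $1\le\omega\le1+1/H$ and $|\omega\bar\omega|=D^2m^2u^2$, where $m\le\vartheta H+1$. Hence $\bar\omega=O(u^2)$, and $(\mathbf x_1,\mathbf x_2)\in V$ for large $p$.

The coordinates of $2^p\mathbf x_i$ are traces of algebraic integers, so they are integers, and $\mathbf x_i\in\mathbb F^3$. Finally, (6.2) gives $|s^2|=O(u^4)$ with the sign determined by $\gamma$. ∎

A two-word evaluation of $s^2$, as in [4], has an error bound of order $u^2$. Theorem 6 shows that certifying the sign of $s^2$ on a fixed parallel takes accuracy of order $u^4$. Unlike in Theorem 1, we do not claim that these endpoints have length $1+O(u)$.

## 7 Double-Precision Test Cases

The constants produced by Lemma 5 are large. We therefore give two explicit inputs for $p=53$ with small constants. They lie near an arc with vanishing endpoint coordinates, so they complement Theorem 1 and are verified directly.

For an integer $h$ and a sign $\sigma=\pm1$, put $N=3h+2\sigma$ and
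$$\mathbf a=(4h,\ \sigma,\ 2\sigma),\qquad \mathbf b=(\sigma,\ h-\sigma,\ 2h),\qquad z_0=\frac{2h+2\sigma}N,\qquad \mu=\frac{2h+\sigma}N .$$
Rescaling $\mathbf n$ does not change the intersection points. For any endpoints spanning the same plane as $\mathbf a$ and $\mathbf b$, we may thus use
$$\mathbf n=\mathbf a\times\mathbf b=(2,\ 2-8h^2,\ 4h^2-4\sigma h-1).$$
Direct expansion gives
$$n_x\mu+n_zz_0=\frac{8h^3-6h}N,\qquad 1-z_0^2-\mu^2=\frac{h^2-1}{N^2}.$$
The Pell identity $(4h^3-3h)^2-(h^2-1)(4h^2-1)^2=1$ then yields $Q(\mu)=4/N^2$.

For large $h$ we have $Q(0)<0<Q(\mu)$, and the two roots of $Q$ have a sum of magnitude less than $h^{-2}$. So one root $P_x$ lies just below $\mu\approx2/3$, and the other is close to $-2/3$. By (2.3),
$$\mu-P_x=\frac{243}{64\,N^6}\,(1+\delta),$$
where $|\delta|<10^{-14}$ for the values of $h$ in Table 1. In both cases the intersection point is close to $(2,1,2)/3$ and lies inside the arc.

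**Table 1.** Hard inputs in double precision. All seven input numbers are exactly representable.

| | Rounding to nearest | Directed rounding |
|---|---|---|
| $\sigma$ | $-1$ | $+1$ |
| $N$ | $2^{54}$ | $2^{53}$ |
| $h$ | $6004799503160662$ | $3002399751580330$ |
| $\mathbf x_1$ | $2^{-55}\,\mathbf a$ | $2^{-55}\cdot3\mathbf a$ |
| $\mathbf x_2$ | $2^{-54}\,\mathbf b$ | $2^{-54}(2\mathbf b-\mathbf a)$ |
| Boundary | $\mu\in\mathbb M$ | $\mu\in\mathbb F$ |
| $\mu-P_x$ | $\approx243\cdot2^{-330}$ | $\approx243\cdot2^{-324}$ |
| Endpoint lengths | not normalized | within $4u$ of 1 |

In the first case, $0<\mu-P_x<2^{-322}$, and $\mu$ is the midpoint of $(h-1)2^{-53}$ and $h\,2^{-53}$. The correctly rounded coordinate is therefore $(h-1)2^{-53}$. Rounding $P_x$ to nearest in any precision from 54 to 321 bits gives exactly $\mu$. Since $h$ is even, a subsequent conversion to double precision with ties to even returns $h\,2^{-53}$. Even a correctly rounded quadruple- or octuple-precision intersection thus converts to the wrong double.

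## 8 Conclusions

With binary inputs, a great circle is never tangent to a parallel other than the equator, and $P_x$ is never a rounding boundary when $n_y\neq0$. Near every generic crossing, the least distance from $P_x$ to a rounding boundary has order exactly $u^6$. The bound obtained by clearing denominators is therefore sharp locally, for all the standard rounding modes and for endpoints of length $1+O(u)$.

On a fixed parallel, near tangent arcs with nonzero endpoint coordinates, the least value of $|s^2|$ has order exactly $u^4$ when the endpoints are not required to be normalized. These exponents specify how accurate the last stage of an adaptive evaluation must be, and Section 7 supplies inputs for testing it.

## 9 Future Work

Our proofs leave several questions open. The family in Section 5 moves the latitude. It must do so, because its limiting intersection point is rational and a dyadic parallel has no rational points. We do not know the exact order of the rounding distance on one fixed parallel. Conversely, we do not know whether $|s^2|$ can have order $u^6$ when the latitude varies within a band away from the equator and the poles.

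It would also be useful to know whether Theorem 1(b) holds for endpoints that are exact roundings of unit vectors, which is a stronger requirement than length $1+O(u)$. Finally, the constant in Theorem 1(a) deteriorates as an endpoint coordinate approaches zero, and the worst case over the full exponent range remains to be found.

## References

[1] D. Bahrdt and M. P. Seybold. Rational points on the unit sphere: approximation complexity and practical constructions. *Proc. ISSAC*, 2017. arXiv:1707.08549.

[2] N. Brisebarre and G. Hanrot. Integer points close to a transcendental curve: an algorithmic approach. arXiv:2606.04858, 2026.

[3] N. Brisebarre and J.-M. Muller. Correct rounding of algebraic functions. *RAIRO Theor. Inform. Appl.*, 41(1):71–83, 2007.

[4] H. Chen, P. A. Ullrich, and J. Panetta. Fast and accurate intersections on a sphere. arXiv:2510.09892, 2025.

[5] H. Chen, P. A. Ullrich, J. Panetta, D. Marsico, M. Hanke, R. Jain, C. Zhang, and R. L. Jacob. Accurate and robust geometric algorithms for regridding on the sphere. *Geosci. Model Dev.*, 19:6545–6570, 2026.

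[6] E. Croot, R.-C. Li, and H. J. Zhu. The abc conjecture and correctly rounded reciprocal square roots. *Theoret. Comput. Sci.*, 315:405–417, 2004.

[7] H. Edelsbrunner and E. P. Mücke. Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms. *ACM Trans. Graph.*, 9(1):66–104, 1990.

[8] M. Hénon and J.-M. Petit. Good rotations. arXiv:math/9805088, 1998.

[9] C. Iordache and D. W. Matula. On infinitely precise rounding for division, square root, reciprocal and square root reciprocal. *Proc. 14th IEEE Symposium on Computer Arithmetic*, 1999.

[10] T. Lang and J.-M. Muller. Bounds on runs of zeros and ones for algebraic functions. *Proc. 15th IEEE Symposium on Computer Arithmetic*, 2001.

[11] C. Li, S. Pion, and C. K. Yap. Recent progress in exact geometric computation. *J. Log. Algebr. Program.*, 64:85–111, 2005.

[12] M. Parks. Number-theoretic test generation for directed rounding. *IEEE Trans. Comput.*, 49(7):651–658, 2000.
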